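\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\D}{{\cal D}}
\newcommand{\F}{{\cal F}}
\renewcommand{\P}{{\cal P}}
\newcommand{\card}{{\rm card}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Laws of large numbers for nearest neighbor distances and shortest tours on multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sample $n$ points from Gaussian multiplicative chaos with parameter $0<\gamma\le\sqrt{2d}$. The field has a logarithmic covariance with smooth remainder, and the sampling region is a compact set in $\R^d$ with positive volume and null boundary. For edge powers $0<\alpha<d$, the lengths of the shortest tour, the minimal spanning tree and the minimal matching, divided by $n^q$, converge almost surely. The exponent $q$ solves the KPZ equation $\alpha=(1-q)(d-\gamma^2q/2)$, and the limit is a positive constant times the normalized mass of the chaos with parameter $q\gamma$. For sums of $j$th nearest neighbor distances the same law holds whenever $|q|\gamma<\sqrt{2d}$, $q\ne1$ and $q<j+1$, the region being a cube if $q\le0$. When instead $|q|\gamma=\sqrt{2d}$, it holds in probability with an extra factor $\sqrt{\log n}$.
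\end{abstract}

\section{Introduction}

The edge lengths of graphs on a random sample carry information about the sampling distribution, and are used to estimate its entropies \cite{LPS,PY} and its dimensions \cite{BP,Sc,WS}. When there is a density $f$ on $\R^d$, this rests on a law of large numbers. Under suitable conditions the sum of the $\alpha$th powers of the edge lengths is asymptotic to a constant times
\begin{equation}\label{classic}
n^{1-\alpha/d}\int f(x)^{1-\alpha/d}\,dx .
\end{equation}
This goes back to Beardwood, Halton and Hammersley \cite{BHH} for the shortest tour, and to Steele \cite{St} for the minimal spanning tree; see also \cite{Yu}. Penrose and Yukich \cite{PY} give conditions for it in the case of nearest neighbor distances.

For a singular distribution \eqref{classic} gives no rate of growth, and Remark (vii) of \cite{PY} points out that quite different normalizations can then be needed. Singular distributions are also the main concern of dimension estimation. In this paper we determine what replaces both factors in \eqref{classic} for Gaussian multiplicative chaos \cite{Ka,RV}. This is the standard stationary model of a multifractal measure, and in the plane it includes the area measure of Liouville quantum gravity \cite{DS}.

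Fix $d\in\N$ and put $\gamma_c:=\sqrt{2d}$. Let $h$ be a centered Gaussian field on a domain $U\subset\R^d$ with covariance
$$
-\log|x-y|+g(x,y),\qquad g\in C^{d+1}(U\times U).
$$
The planar Gaussian free field is an example. Let $h_\epsilon$ be the convolution of $h$ with a smooth compactly supported mollifier at scale $\epsilon$. For $|a|<\gamma_c$ the chaos with parameter $a$ is the limit in probability
\begin{equation}\label{chaos}
M_a(dx):=\lim_{\epsilon\to0}\exp\Big(ah_\epsilon(x)-\frac{a^2}{2}\big({\rm Var}\,h_\epsilon(x)-g(x,x)\big)\Big)dx .
\end{equation}
For $|a|=\gamma_c$ one inserts a factor $\sqrt{\log(1/\epsilon)}$. These measures do not depend on the mollifier. Almost surely they have full support and no atoms, and for $a\ne0$ they are singular \cite{DRSV1,DRSV2,JSW,RV}.

Fix $\gamma\in(0,\gamma_c]$ and a compact set $K\subset U$ of positive volume whose boundary has volume zero. Let $w$ be a random, strictly positive, continuous function on $K$ with $\int_Kw\,dM_\gamma=1$. Given $(h,w)$, let $X_1,X_2,\ldots$ be independent with distribution $w(x)M_\gamma(dx)$ on $K$, and put $\X_n:=\{X_1,\ldots,X_n\}$. For $|q|\gamma\le\gamma_c$ define the random measure
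$$
I_q(A):=\int_{A\cap K}w(x)^q\,M_{q\gamma}(dx).
$$
The main case is that of constant $w$, where $I_q(K)=M_{q\gamma}(K)/M_\gamma(K)^q$. Formally the sample has density $f=we^{\gamma h}$, and $I_q(K)$ is a renormalized version of the R\'enyi integral $\int f^q$. We shall see that, in the ranges specified below, \eqref{classic} becomes $n^qI_q(K)$, where $\alpha$ and $q$ are related by
\begin{equation}\label{kpz}
\alpha=(1-q)\big(d-\gamma^2q/2\big).
\end{equation}

\section{Results}

The assumptions of the last two paragraphs are in force throughout. For $j\in\N$ and $x\in\X\subset\R^d$, write $D_j(x,\X)$ for the $j$th smallest of the distances from $x$ to the other points of $\X$ (infinite if there are fewer than $j$). For $n>j$ set
$$
S_{n,\alpha}^{(j)}:=\sum_{i=1}^nD_j(X_i,\X_n)^\alpha .
$$
We also put $\zeta(b):=(d+\gamma^2/2)b-\gamma^2b^2/2$, so that \eqref{kpz} reads $\zeta(q)=d-\alpha$.

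\begin{theo}\label{thmNN}
Let $j\in\N$. Suppose $q\ne1$, $q<j+1$ and $|q|\gamma<\gamma_c$, and define $\alpha$ by \eqref{kpz}. If $q\le0$, suppose $K$ is a cube. Then almost surely, in the sense of weak convergence of measures on $K$,
\begin{equation}\label{convNN}
n^{-q}\sum_{i=1}^nD_j(X_i,\X_n)^\alpha\,\delta_{X_i}\ \to\ c_q\,\frac{\Gamma(j+1-q)}{\Gamma(j)}\,I_q ,
\end{equation}
where $c_q\in(0,\infty)$ depends only on $d$, $\gamma$ and $q$. If $\gamma<\gamma_c$, then for all small $r>0$,
\begin{equation}\label{const}
c_q=\frac{d-\gamma^2q/2}{\zeta'(q)}\;r^\alpha\,\E\Big[\Big(\int_{|y|\le r}|y|^{-\gamma^2}M^0_\gamma(dy)\Big)^{q-1}\Big],
\end{equation}
where $M^0_\gamma$ is the chaos of a field whose covariance is exactly $-\log|x-y|$ near the origin.
\end{theo}

Next we give the analog of the Beardwood--Halton--Hammersley theorem. For finite $\X$, let $L(\X)$ be the minimum of $\sum_e|e|^\alpha$ over all tours of $\X$, or over all spanning trees, or over all matchings that leave at most one point unmatched. A tour of two points uses their edge twice, and $L(\X)=0$ if $\card(\X)\le1$.

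\begin{theo}\label{thmBHH}
Let $0<\alpha<d$, and let $q$ be the solution of \eqref{kpz} in $(0,1)$. For each of the three functionals $L$ there is a constant $\beta_L\in(0,\infty)$, depending otherwise only on $d$, $\gamma$ and $\alpha$, such that almost surely
$$
n^{-q}L(\X_n)\to\beta_L\,I_q(K).
$$
\end{theo}

For example, with $d=2$ and $\alpha=1$, the shortest tour grows like $n^{(5-\sqrt{13})/4}$ when $\gamma=\sqrt{8/3}$, and like $n^{1-1/\sqrt2}$ when $\gamma=2$.

At the ends of the range $|q|\gamma<\gamma_c$, a power of $n$ is no longer the right normalization.

\begin{theo}\label{thmcrit}
Make the assumptions of Theorem \ref{thmNN}, but with $|q|\gamma=\gamma_c$. Then in probability
$$
\sqrt{\log n}\;n^{-q}S^{(j)}_{n,\alpha}\to\sqrt{\zeta'(q)}\;c_q\,\frac{\Gamma(j+1-q)}{\Gamma(j)}\,I_q(K).
$$
Again $c_q\in(0,\infty)$ depends only on $d,\gamma,q$, and is given by \eqref{const} if $\gamma<\gamma_c$.
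\end{theo}

Beyond these ends the growth exponent is linear in $\alpha$.

\begin{coro}\label{cor}
Let $K$ be a cube and $j\in\N$. If $\alpha\ge\gamma_c(\gamma_c+\gamma)^2/(2\gamma)$, then almost surely
$$
\log S^{(j)}_{n,\alpha}/\log n\to-2\alpha/(\gamma_c+\gamma)^2 .
$$
If $\gamma<\gamma_c\le(j+1)\gamma$ and $\alpha\le-\gamma_c(\gamma_c-\gamma)^2/(2\gamma)$, the same holds with limit $-2\alpha/(\gamma_c-\gamma)^2$.
\end{coro}

{\em Remarks.}

(i) {\em The case of a density.} Putting $\gamma=0$ in \eqref{kpz} and \eqref{const} gives $q=1-\alpha/d$ and $c_q=\omega_d^{-\alpha/d}$, with $\omega_d$ the volume of the unit ball. The total mass in \eqref{convNN} is then exactly the limit in \cite{PY}. The condition $q<j+1$ becomes $\alpha>-jd$; at $q=j+1$ the Gamma factor has a pole.

(ii) {\em The exponent.} The equation $\zeta(q)=d-\alpha$ is the Knizhnik--Polyakov--Zamolodchikov (KPZ) relation \cite{DS,RV2}. For $0<\alpha<d$ it says that $q$ is the dimension, measured by $M_\gamma$, of a fixed set of Euclidean dimension $d-\alpha$. Also $d-\gamma^2q/2$ is the R\'enyi dimension of order $q$ of the chaos. Thus \eqref{kpz} and the Gamma factor in \eqref{convNN} confirm, for this model, the heuristic scaling laws of Badii and Politi \cite{BP} and van de Water and Schram \cite{WS}.

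(iii) {\em Estimation.} Under the assumptions of Theorem \ref{thmNN}, almost surely
$$
j+1-j\,S^{(j+1)}_{n,\alpha}/S^{(j)}_{n,\alpha}\to q .
$$
Taking $\alpha\in(0,d)$ and solving \eqref{kpz}, we get a strongly consistent estimator of $\gamma$ from the interpoint distances of one sample. Also \eqref{convNN} shows that reweighting a sample from $M_\gamma$ yields the chaos of the same field with a different parameter, which is negative when $\alpha>d$.

(iv) {\em Other singular distributions.} Lalley \cite{La} found the asymptotics of the shortest tour for samples from certain deterministic self-similar sets, using renewal theory. Schweinhart \cite{Sc} found the order of growth of power-weighted spanning trees for Ahlfors regular measures. Chaos belongs to neither class, and we know of no earlier limit theorem for these graphs on it.

(v) {\em Related results on chaos.} The closest precedent for the form of our limit is due to Ossiander and Waymire \cite{OW}. For a discrete cascade, they show that normalized sums of $q$th powers of the masses of the cubes of one generation converge to a multiple of the mass of another cascade. Wong \cite{Wo} studies power variations of critical chaos, and Berestycki and Wong \cite{BW} prove a Weyl law whose limit is a multiple of the mass of $M_\gamma$ itself. Our sums of scores over cubes of all sizes are modeled on Nerman's branching processes counted with a characteristic \cite{Ne}. The barrier argument for Theorem \ref{thmcrit} is borrowed from branching random walks \cite{AS}, and the exchange argument in Lemma \ref{lemcut} is familiar for tours \cite{CKT}.

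(vi) {\em Cases not covered.} We do not treat $q\ge j+1$ or logarithms of distances, and beyond the ends of the range we obtain only the exponents in Corollary \ref{cor}. As in the classical case, we have no formula for $\beta_L$.

\section{Proofs}

The letters $c,C$ stand for positive finite constants, not necessarily the same at each appearance, and $\asymp$ means equality up to such constants. Until the proof of Corollary \ref{cor} we assume $|q|\gamma\le\gamma_c$, $q\ne1$ and \eqref{kpz}. This implies
$$
\zeta'(q)>0,\qquad q<2d/\gamma^2 .
$$
We call $q$ {\em subcritical} if $|q|\gamma<\gamma_c$, and {\em critical} otherwise.

We begin by reducing to one stationary field. Dilating space by $\rho$ multiplies $M_a$ by $\rho^{d+a^2/2}$, and so multiplies $I_q$ by $\rho^{d-\zeta(q)}=\rho^\alpha$. We may therefore assume $K\subset[0,1]^d$, with equality if $q\le0$.

Take a smooth, compactly supported, radially nonincreasing $\vartheta\ge0$ with $\int\vartheta^2=1$, and put $\Psi:=\vartheta*\vartheta$. Let ${\cal W}$ be white noise on $(0,\infty)\times\R^d$, let $t_m:=m\log2$, and set
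$$
H_m(x):=\int_0^{t_m}\!\!\int e^{dt/2}\vartheta(e^t(x-y))\,{\cal W}(dt,dy),\qquad \F_m:=\sigma(H_1,\ldots,H_m).
$$
The field $H_\infty$ has covariance, at displacement $z$,
$$
\int_0^\infty\Psi(e^tz)\,dt=-\log|z|+c_\Psi+\int_0^1(1-\Psi(vz))\frac{dv}{v}.
$$
The last term is smooth in $z$, and by dilating $\vartheta$ we arrange that $c_\Psi=0$.

By Theorem A of \cite{JSW}, two such fields whose covariances differ by an element of $H^s_{\rm loc}(U\times U)$, $s>d$, can be coupled so that their difference on a given relatively compact subdomain is a continuous function. So we can write $h=H_\infty+G$ near $K$, with $G$ continuous. The quantity ${\rm Var}\,h_\epsilon(x)-g(x,x)$ is the same for both fields up to $o(1)$, so by \eqref{chaos} their chaos measures differ by the factor $e^{aG}$. Absorbing $e^{\gamma G}$ into $w$ changes neither the sampling distribution nor $I_q$. Since $w$ may depend on the field in any way, {\em we assume from now on that $h=H_\infty$}, and write $M:=M_\gamma$.

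Define
$$
\phi_m:=\gamma H_m-(d+\gamma^2/2)t_m,\qquad W_m:=e^{q\phi_m+t_m\zeta(q)}=e^{q\gamma H_m-q^2\gamma^2t_m/2}.
$$
We use the following known facts, in which $R$ is any cube. See \cite{Ka,RV} for parameters below $\gamma_c$, and \cite{DRSV1,DRSV2,JS} for the parameter $\gamma_c$.
\begin{itemize}
\item[(a)] $\E[M(R)^b]<\infty$ for all real $b<2d/\gamma^2$.
\item[(b)] For subcritical $q$, $\int_RW_m\,dx\to M_{q\gamma}(R)$ almost surely.
\item[(c)] For critical $q$, $\sqrt{t_m}\int_RW_m\,dx\to M_{q\gamma}(R)$ in probability, and almost surely $\sup_m\sup_R2^{-md}W_m<\infty$.
\end{itemize}
By stationarity and Fubini's theorem, a fixed set of volume zero is almost surely null for each $M_a$.

Let $Q_0:=[0,1)^d$ and $B:=[-1-2\sqrt d,1+2\sqrt d]^d$. Let $\D_m$ be the set of half-open dyadic subcubes of $Q_0$ of side $2^{-m}$, said to have level $m$. For $Q\in\D_m$ put $\ell(Q):=2^{-m}$, let $\sigma_Q$ be the homothety taking $Q_0$ onto $Q$, and put $Q^+:=\sigma_QB$. If $Q\subset R$ then $Q^+\subset R^+$. Splitting the white noise at time $t_m$ gives
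\begin{equation}\label{star}
M\circ\sigma_Q=e^{\phi_m\circ\sigma_Q}M^Q,\qquad Q\in\D_m,
\end{equation}
where $M^Q$ is a copy of $M$ independent of $\F_m$. Since $\vartheta$ has compact support, $\D_m$ splits into $C$ classes, within each of which the noises after time $t_m$ that affect the sets $Q^+$ are independent. We refer to this as {\em finite dependence}. Let $\Lambda_Q$ be the Lipschitz constant of $\phi_m\circ\sigma_Q$ on $B$.

\begin{lemm}\label{lemscale}
Uniformly over $m$, $Q\in\D_m$, $x\in Q^+$, and $a,b$ in a bounded set,
\begin{align}
\E\big[e^{b\phi_m(x)+a\Lambda_Q}\big]&\asymp e^{-t_m\zeta(b)},\label{sc1}\\
\E\big[M(Q)^aM(Q^+)^b\big]&\asymp e^{-t_m\zeta(a+b)}\,\E\big[M(Q_0)^aM(B)^b\big].\label{sc2}
\end{align}
The last expectation is locally bounded on $\{a^++b^+<2d/\gamma^2\}$.
\end{lemm}

{\em Proof.} The layer $H_{i+1}-H_i$ is distributed as $H_1(2^i\cdot)$. Hence $\Lambda_Q\le\gamma\sum_{i<m}2^{i-m}\Lambda_i$, with each $\Lambda_i$ distributed as $\sup_B|\nabla H_1|$. By Fernique's theorem and Jensen's inequality, $\E e^{a\Lambda_Q}\asymp1$. Now $\E e^{b\phi_m(x)}=e^{-t_m\zeta(b)}$, and tilting the law by $e^{b\phi_m(x)}$ adds $b\gamma\,{\rm Cov}(H_m(\cdot),H_m(x))$ to $H_m$. This function has gradient at most $C2^m$, so the tilt changes $\Lambda_Q$ by at most $C$. This proves \eqref{sc1}, and \eqref{sc2} follows by \eqref{star}. The last assertion follows from (a) and H\"older's inequality. \qed

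Given $(h,w)$ and the white noise, let $\Pi$ be a Poisson process on $\R^d\times(0,\infty)$ with intensity $M(dx)\,dy$. For $s\in\R$ let $\P_s$ consist of those $x$ with $(x,y)\in\Pi$ for some $y<e^s$, and give $x$ the mark $ye^{-s}$. Conditionally, $\P_s$ is Poisson with intensity $e^sM$ and has independent marks uniform on $(0,1)$.

Fix an integer $j\ge0$ with $q<j+1$. For a finite marked set $\Y\subset B$ define $\Xi(\Y)$, together with a set $B_*$, as follows.
\begin{itemize}
\item If $q>0$, then $\Xi(\Y):={\bf 1}\{\card(\Y)>j\}$ and $B_*:=B$.
\item If $q\le0$, then $\Xi(\Y)$ is the indicator that $\Y\cap Q_0$ is nonempty and has at most $j$ points with marks below $1/2$, and $B_*:=Q_0$.
\end{itemize}
A {\em score} is a measurable function $\chi(\Y)$ with $|\chi|\le C\Xi$. For dyadic cubes $Q,R$ we put
$$
\chi_Q(\X):=\ell(Q)^\alpha\chi(B\cap\sigma_Q^{-1}\X),\qquad T_\chi(\X;R):=\sum_{Q\subset R}\chi_Q(\X),
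$$
the sum being over dyadic cubes of all levels. The next three lemmas give a law of large numbers for $T_\chi$, from which we deduce all three theorems.

If $\Y_\nu$ is a marked Poisson process with intensity $\nu$ on $B$, then $\E\Xi(\Y_\nu)$ is at most $\min(1,\nu(B)^{j+1})$ in the first case, and at most $C\nu(Q_0)e^{-\nu(Q_0)/4}$ in the second. Hence for some $p_0\in(1,2]$ and all $b$ in a neighborhood of $q$,
\begin{equation}\label{env}
\|\chi(\Y_\nu)\|_{p_0}\le C\nu(B_*)^b .
\end{equation}
We take $p_0$ so small that $p_0q<2d/\gamma^2$, and also $p_0q^2\gamma^2<2d$ if $q$ is subcritical. Choose $\theta\in(0,1-1/p_0)$, and then $\eta>0$, so small that $\zeta(q+\eta)>\zeta(q)$ and the following hold for $|b-q|\le\eta$: the bound \eqref{env} applies to $b$ and to $b-\theta$; $b^++\theta<2d/\gamma^2$; and $|\zeta(b)-\zeta(q)|\le\theta/2$. By \eqref{env} and \eqref{sc2}, uniformly over such $b$,
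\begin{equation}\label{level}
e^{-qs}\sum_{Q\in\D_m}\E|\chi_Q(\P_s)|\le C e_m(b),\qquad e_m(b):=e^{(b-q)s-t_m(\zeta(b)-\zeta(q))}.
\end{equation}
Taking $b=q+\eta$, we see that
$$
u(s):=e^{-qs}\,\E T_\chi(\P_s;Q_0)
$$
is well defined, with $|u(s)|\le Ce^{\eta s}$.

\begin{lemm}\label{lemmean}
Let $\chi$ be a score. For $k\ge0$, $s\in\R$ and $|b-q|\le\eta$,
\begin{equation}\label{freeze}
\sum_{R\in\D_k}\E\Big|e^{-qs}\,\E[T_\chi(\P_s;R)\mid\F_k]-\int_RW_k\,u(s+\phi_k)\,dx\Big|\le Ce_k(b).
\end{equation}
The function $u$ is bounded and has a limit $\beta(\chi)$ as $s\to\infty$. If scores $\chi_i$ tend to zero pointwise and $|\chi_i|\le C\Xi$ with a common $C$, then $\beta(\chi_i)\to0$.
\end{lemm}

{\em Proof.} By stationarity, $v_m(s):=\E\chi(B\cap\sigma_Q^{-1}\P_s)$ is the same for all $Q\in\D_m$, and $e^{qs}u(s)=\sum_m2^{m\zeta(q)}v_m(s)$.

Let $Q\in\D_m$ lie in $R\in\D_k$, and let $x\in Q$. By \eqref{star}, the intensity of $\sigma_Q^{-1}\P_s$ on $B$ is $e^\psi\nu$, where
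$$
\nu:=e^{s+\phi_k(x)}M^R\circ\sigma_R^{-1}\sigma_Q,\qquad\|\psi\|_\infty\le C2^{k-m}\Lambda_R .
$$
Given $\F_k$, the mean of $\chi(\Y_\nu)$ is $v_{m-k}(s+\phi_k(x))$. Poisson processes with intensities $\nu$ and $e^\psi\nu$ can be coupled to differ with probability at most $\|e^\psi-1\|_\infty\nu(B)$. By H\"older's inequality and \eqref{env}, their mean scores for given $\nu$ and $\psi$ differ by at most
$$
C2^{-\theta(m-k)}e^{C\Lambda_R}\nu(B_*)^{b-\theta}\nu(B)^\theta .
$$
Apply \eqref{sc2} to $M^R$, and then \eqref{sc1} at level $k$. This gives
$$
\E\big|\E[\chi_Q(\P_s)\mid\F_k]-2^{-m\alpha}v_{m-k}(s+\phi_k(x))\big|\le C2^{-\theta(m-k)}2^{-m\alpha}e^{bs-t_m\zeta(b)} .
$$
Average over $x\in Q$ and sum over $Q$ and $m\ge k$. Since $\sum_{m\ge k}2^{-\theta(m-k)}e_m(b)\le Ce_k(b)$, we get \eqref{freeze}.

Under the law tilted by $W_1(x)$, the variable $-\phi_1(x)$ is distributed as a normal variable $\xi$ with mean $\zeta'(q)\log2>0$ and variance $\gamma^2\log2$. Use \eqref{freeze} with $k=1$ and \eqref{level} with $m=0$, taking $b=q\pm\eta$. We obtain
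\begin{equation}\label{renew}
u(s)=\E u(s-\xi)+z(s),\qquad|z(s)|\le Ce^{-\eta|s|}.
\end{equation}
Let $\Sigma_i$ be the random walk with step $\xi$. Then
$$
\E|u(s-\Sigma_i)|\le Ce^{\eta s}2^{-i(\zeta(q+\eta)-\zeta(q))}\to0\qquad(i\to\infty).
$$
So iterating \eqref{renew} gives $u=z+z*\varrho$, where $\varrho$ is the sum of the densities of $\Sigma_1,\Sigma_2,\ldots$. By the renewal theorem on the line (\cite{Fe}, Section XI.9), $\varrho$ is bounded and tends to $1/\E\xi$ at $+\infty$. Hence $u$ is bounded and tends to $\beta(\chi):=\int z(s)\,ds/\E\xi$.

For the scores $\chi_i$, the constant in \eqref{renew} does not depend on $i$. By dominated convergence their functions $u$ tend to zero pointwise and boundedly. The same then holds for their functions $z$, so $\beta(\chi_i)\to0$. \qed

Set $A(s):=e^{qs}$ for subcritical $q$, and $A(s):=e^{qs}\sqrt{\zeta'(q)/s}$ for critical $q$. In the next two lemmas, convergence is almost sure for subcritical $q$ and in probability for critical $q$.

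\begin{lemm}\label{lemcox}
Let $\chi$ be a score, $R$ a dyadic cube and $\delta>0$. As $s\to\infty$ through $\delta\Z$,
$$
T_\chi(\P_s;R)/A(s)\to\beta(\chi)M_{q\gamma}(R).
$$
\end{lemm}

{\em Proof.} We first need a moment bound. For $Q\in\D_m$ let $V(Q):=2^{-md}\sup_{Q^+}W_m$. By \eqref{sc1}, uniformly over $1\le p\le p_0$,
\begin{equation}\label{Vp}
\sum_{Q\in\D_m}\E V(Q)^p\le Ce^{(p-1)(pq^2\gamma^2/2-d)t_m}\le Ce^{d(p-1)^2t_m}.
\end{equation}
Put $Z_m:=\sum_{Q\in\D_m}2^{-m\alpha}M(\sigma_QB_*)^q$, so that $\E Z_m\le C$ by \eqref{sc2}. By \eqref{star}, the part of this sum inside a cube $Q'\in\D_i$, $i\le m$, is at most $V(Q')$ times a copy of $Z_{m-i}$ that is independent of $\F_i$. Write $Z_m-\E Z_m$ as the sum of the differences $\E[Z_m|\F_{i+1}]-\E[Z_m|\F_i]$, $i<m$, and $Z_m-\E[Z_m|\F_m]$. Given $\F_i$, the $i$th difference is a sum over $\D_i$ of centered terms with finite dependence. The von Bahr--Esseen inequality \cite{BE} says that $\E|\sum Y_l|^p\le2\sum\E|Y_l|^p$ for independent centered $Y_l$ and $1\le p\le2$. Together with \eqref{Vp} and (a), it yields
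\begin{equation}\label{Zp}
\|Z_m\|_p\le C(m+1)e^{d(p-1)^2t_m},\qquad1\le p\le p_0 .
\end{equation}

Call a random quantity {\em negligible} if its mean absolute value is $O(s^{-N})$ for every $N$. By the Borel--Cantelli lemma, such a quantity is almost surely $o(s^{-1/2})$ along $\delta\Z$. Let $k$ be the largest integer and $k'$ the smallest integer such that
$$
\zeta'(q)t_k\le s-s^{2/3},\qquad\zeta'(q)t_{k'}\ge s+s^{2/3}.
$$
Since $\zeta(b)-\zeta(q)=(b-q)\zeta'(q)-\gamma^2(b-q)^2/2$, for large $s$ we have
$$
\max_{m\le k}e_m(q-s^{-1/2})\le Ce^{-s^{1/6}},\qquad\sum_{m\ge k'}e_m(q+s^{-1/2})\le Cs^{1/2}e^{-s^{1/6}}.
$$
So by \eqref{level} the levels outside $[k,k']$ make a negligible contribution to $e^{-qs}T_\chi(\P_s;R)$, and the errors in \eqref{freeze} are negligible too.

Under the law tilted by $W_k(x)$, the variable $s+\phi_k(x)$ is normal with mean at least $s^{2/3}$ and variance $O(s)$. Hence $\int_RW_k{\bf 1}\{s+\phi_k<s^{2/3}/2\}\,dx$ is negligible. As $u$ is bounded and convergent, we find that up to a negligible term
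$$
e^{-qs}\,\E[T_\chi(\P_s;R)\mid\F_k]=(\beta(\chi)+o(1))\int_RW_k\,dx .
$$
In view of (b) and (c), it remains to show that the sum of
$$
\Delta(Q):=e^{-qs}\big(T_\chi(\P_s;Q)-\E[T_\chi(\P_s;Q)\mid\F_k]\big)
$$
over the cubes $Q\in\D_k$ in $R$ is negligible for subcritical $q$, and is $o(s^{-1/2})$ in probability for critical $q$.

Call $Q\in\D_k$ {\em light} if $V(Q)\le\exp(-s^{2/5})$, and {\em heavy} otherwise. Put $p:=1+s^{-1/3}$, and let $\Delta_m(Q)$ be the part of $\Delta(Q)$ coming from level $m\in[k,k']$. Apply Minkowski's inequality given the field, then \eqref{env} with $b=q$, and then \eqref{Zp}. Since $m-k\le Cs^{2/3}$, we get
$$
\E[\,|\Delta_m(Q)|^p\mid\F_k]\le CV(Q)^p\,\E Z_{m-k}^p\le Cs^2V(Q)^p .
$$
By finite dependence given $\F_k$ and the von Bahr--Esseen inequality,
$$
\E\Big|\sum_{Q\ {\rm light}}\Delta_m(Q)\Big|^p\le Cs^2e^{-(p-1)s^{2/5}}\sum_{Q\in\D_k}\E V(Q)\le Cs^2e^{-s^{1/15}} .
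$$
Summing over $m$ shows that the light cubes make a negligible contribution.

Let $G_s$ be the integral of $W_k$ over the heavy cubes. Lemma \ref{lemmean}, applied to the score $|\chi|$, shows that $\sum_{Q\ {\rm heavy}}\E[\,|\Delta(Q)|\mid\F_k]$ is at most $CG_s$ plus a negligible term. For subcritical $q$, the first inequality in \eqref{Vp} gives
$$
\E G_s\le e^{(p_0-1)s^{2/5}}\sum_{Q\in\D_k}\E V(Q)^{p_0}\le Ce^{-cs},
$$
and we are done.

For critical $q$, put $Y_i(x):=-\log(2^{-id}W_i(x))$. By \eqref{sc1}, the cubes with $\Lambda_Q>s^{2/5}$ make a negligible contribution to $G_s$. On any other heavy cube, $Y_k\le Cs^{2/5}$. Under the law tilted by $W_k(x)$, the sequence $(Y_i(x))_{i\le k}$ is a centered Gaussian random walk. For such a walk and $a,y\ge0$, the ballot estimate (see \cite{AS}) gives
$$
P\big[\min_{i\le k}Y_i\ge-a,\ Y_k\le y\big]\le C(a)(1+y)^2k^{-3/2}.
$$
So the integral of $G_s$ over the event $\{\inf_{i}\inf_{Q_0}Y_i\ge-a\}$ is $O(s^{-7/10})$. By (c), the probability of this event tends to one as $a\to\infty$. Thus $s^{1/2}G_s\to0$ in probability, and the conditional Markov inequality completes the proof. \qed

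\begin{lemm}\label{lemiid}
Let $\chi$ be a score that does not depend on the marks and vanishes when $\Y\cap Q_0=\emptyset$. Then for every dyadic cube $R$,
$$
T_\chi(\X_n;R)/A(\log n)\to\beta(\chi)I_q(R).
$$
\end{lemm}

{\em Proof.} First, for each fixed $Q$, almost surely
\begin{equation}\label{single}
\chi_Q(\X_n)=o(A(\log n)).
\end{equation}
For $q>0$ this holds because $\chi$ is bounded. For $q\le0$ it holds because $\chi_Q(\X_n)=0$ as soon as $Q$ contains more than $j$ sample points.

We realize $X_1,X_2,\ldots$ by listing the points $(x,y)\in\Pi$ with $x\in K$ in increasing order of $y/w(x)$. These values form a Poisson process of unit rate, so the $n$th is almost surely asymptotic to $n$.

Fix $\delta\in(0,1/8)$. Let $\chi^\delta(\Y)$ be the largest value of $|\chi(\Y')-\chi(\Y)|$, where $\Y'$ is obtained from $\Y$ by deleting some points with marks at least $e^{-5\delta}$. Such deletions cannot increase $\Xi$, so $\chi^\delta\le C\Xi$. Also $\chi^\delta\to0$ pointwise as $\delta\to0$. Hence $\beta(\chi^\delta)\to0$ by Lemma \ref{lemmean}.

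Let $k$ exceed the level of $R$. We work on the event that $|\log w|\le k$ and that $\log w$ oscillates by at most $\delta$ on each $K\cap Q^+$, $Q\in\D_k$. Almost surely this event occurs for all large $k$. Cubes of level below $k$ can be ignored by \eqref{single}, and cubes disjoint from $K$ contribute nothing. For any other $Q\in\D_k$ pick $x_Q\in K\cap Q$, and let $s=s(n,Q)\in\delta\Z$ satisfy
$$
2\delta\le s-\log(nw(x_Q))<3\delta .
$$
For large $n$ we then have $\P_{s-5\delta}\cap K\subset\X_n\subset\P_s$ inside $Q^+$. Consequently
\begin{align*}
|T_\chi(\X_n;Q)-T_\chi(\P_s;Q)|&\le T_{\chi^\delta}(\P_s;Q)&&\text{if }Q^+\subset K,\\
|T_\chi(\X_n;Q)|&\le CT_\Xi(\P_s;Q)&&\text{in all cases.}
\end{align*}
When $q\le0$, the second line uses $Q\subset K=[0,1]^d$.

Now apply Lemma \ref{lemcox} to $\chi$, $\chi^\delta$ and $\Xi$. Although $s$ is random, it is one of boundedly many points of $\delta\Z$ near $\log n$, so this is legitimate for convergence in probability as well. On $K\cap Q$ we have $A(s)/A(\log n)=(1+O(\delta)+o(1))w^q$. Therefore
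$$
\Big|\frac{T_\chi(\X_n;R)}{A(\log n)}-\beta(\chi)I_q(R)\Big|\le C\big(\delta+\beta(\chi^\delta)\big)I_q(K)+C\sup_Kw^q\,M_{q\gamma}(K_k)+o(1),
$$
where $K_k$ is the $C2^{-k}$-neighborhood of $\partial K$. Since $M_{q\gamma}(\partial K)=0$, the result follows on letting $k\to\infty$ and then $\delta\to0$. \qed

{\em Proof of Theorems \ref{thmNN} and \ref{thmcrit}.} Put $r_0:=2\sqrt d$ and
$$
\chi(\Y):=\sum_{y\in\Y\cap Q_0}D_j(y,\Y)^\alpha\,{\bf 1}\{r_0/2<D_j(y,\Y)\le r_0\}.
$$
If $\chi(\Y)\ne0$ then $1\le\card(\Y\cap Q_0)\le j<\card(\Y)$, so $\chi$ is a score. Each point is counted at no more than one level, and
$$
T_\chi(\X;R)=\sum_{x\in\X\cap R}D_j(x,\X)^\alpha\,{\bf 1}\{D_j(x,\X)\le r_0\ell(R)\}.
$$
For $\X=\X_n$, the terms removed by the indicator are counted by the finitely many cubes containing $R$, and can be ignored by \eqref{single}. So Lemma \ref{lemiid} gives the asserted convergence on every dyadic cube, and hence weakly, with constant $\beta(\chi)$. It remains to evaluate this constant.

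Write $B(x;r)$ for the closed ball, and for $b$ near $q$ put
$$
\Theta_b(r):=\E\int_{Q_0}M(B(x;r))^{b-1}M(dx),\qquad0<r\le r_0 .
$$
If $x\in Q$ and $r_0\ell(Q)/2<r\le r_0\ell(Q)$, then $Q\subset B(x;r)\subset Q^+$. So \eqref{sc2} gives
\begin{equation}\label{Theta}
\Theta_b(r)\asymp r^{\zeta(b)-d}.
\end{equation}
Let $\Gamma_j$ be a Gamma variable with shape $j$. Given $M$, the distance from $x$ to the $j$th nearest point of $\P_s$ is at most $r$ with probability $P[\Gamma_j\le e^sM(B(x;r))]$. For $0<m_1\le m_2$,
$$
\int_\R e^{(1-b)s}P[e^sm_1<\Gamma_j\le e^sm_2]\,ds=\frac{\Gamma(j+1-b)}{\Gamma(j)}\cdot\frac{m_2^{b-1}-m_1^{b-1}}{b-1}.
$$
The Mecke formula therefore gives, for $b$ slightly above $q$,
$$
\int_\R e^{-(b-q)s}u(s)\,ds=\frac{\Gamma(j+1-b)}{\Gamma(j)(b-1)}\int_{(0,r_0]}r^\alpha\,d\Theta_b(r).
$$
Multiply by $b-q$ and let $b\downarrow q$. The left side tends to $\beta(\chi)$, since $u$ is bounded, tends to $\beta(\chi)$ and satisfies $|u(s)|\le Ce^{\eta s}$. On the right we integrate by parts; by \eqref{Theta} the boundary terms do not contribute. Thus $\beta(\chi)=c_q\Gamma(j+1-q)/\Gamma(j)$, where
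\begin{equation}\label{cq}
c_q:=\frac{\alpha}{1-q}\lim_{b\downarrow q}\,(b-q)\int_0^{r_0}r^{\alpha-1}\Theta_b(r)\,dr .
\end{equation}
This does not depend on $j$. It is positive by \eqref{Theta}, since $\alpha/(1-q)=d-\gamma^2q/2>0$.

Now let $\gamma<\gamma_c$, and let ${\cal C}$ be the covariance of $h$. By Girsanov's theorem and stationarity,
$$
\Theta_b(r)=\E\Big[\Big(\int_{|y|\le r}e^{\gamma^2{\cal C}(0,y)}M(dy)\Big)^{b-1}\Big].
$$
A field with covariance exactly $-\log|x-y|$ exists near the origin: average the kernels $\log^+(\rho/|e\cdot(x-y)|)$ over unit vectors $e$, for a suitable $\rho$ (see \cite{RV}). Let $\Theta_b^0(r)$ be the last expectation for that field. Shrinking space adds an independent Gaussian constant to that field, so $\Theta^0_b(r)=\kappa_br^{\zeta(b)-d}$ for small $r$.

On $B(0;r)$ the two covariances differ by $o(1)$, uniformly, as $r\to0$. By Kahane's convexity inequality \cite{Ka,RV}, changing the covariance by at most $\epsilon$ changes the $a$th moment of a chaos integral by a factor of at most $e^{\epsilon\gamma^2|a(a-1)|/2}$. So $\Theta_b(r)/\Theta_b^0(r)\to1$, uniformly for $b$ near $q$. By \eqref{Theta}, $\kappa_b$ is finite near $q$, and hence continuous there. Inserting this in \eqref{cq} gives $c_q=(d-\gamma^2q/2)\kappa_q/\zeta'(q)$, which is \eqref{const}. \qed

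For Theorem \ref{thmBHH} we need to know the cost of cutting a cube into its $2^d$ children. The usual estimates in terms of the number of points are too weak, because $q<1-\alpha/d$. We use instead a bound that counts occupied cubes along the cut. Let ${\cal H}$ be the union of the hyperplanes $\{x_i=1/2\}$.

\begin{lemm}\label{lemcut}
Let $\alpha>0$ and let $\X\subset Q_0$ be finite. Let $n_m$ be the number of cubes of $\D_m$ that meet $\X$ and whose closures meet ${\cal H}$. Then for each of the three functionals,
\begin{equation}\label{cut}
\Big|L(\X)-\sum_{Q\in\D_1}L(\X\cap Q)\Big|\le C\sum_{m\ge0}2^{-m\alpha}n_m .
\end{equation}
\end{lemm}

{\em Proof.} We may assume that $\X$ meets at least two children; in particular $n_0=1$. Solutions in the children can be combined using boundedly many new edges, so $L(\X)\le\sum_QL(\X\cap Q)+C$.

For the other direction, take an optimal graph on $\X$. We claim that at most $C$ of its edges with lengths in $[r,2r)$ have an endpoint in any given cube of side $2r$. Otherwise, by the pigeonhole principle, two distinct such edges $xy$ and $x'y'$ satisfy $|x-x'|<r$ and $|y-y'|<r$. For a tour we can also arrange that they are traversed in the same direction. For a tour or a matching, replacing them by $xx'$ and $yy'$ lowers the cost. In a minimal spanning tree, $x$ is joined to $x'$ and $y$ to $y'$ by paths of edges shorter than $r$, and these produce a cycle through $xy$. This proves the claim.

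Delete all edges between different children, and let $E$ be the set of their endpoints. An endpoint of a deleted edge shorter than $2^{-m}$ lies in one of the $n_m$ cubes in the statement. By the claim, there are at most $Cn_i$ deleted edges with lengths in $[2^{-i-1},2^{-i})$, and at most $C$ with length at least $1$. So $E$ meets at most $C\sum_{i\le m}n_i$ cubes of $\D_m$, and
\begin{equation}\label{ends}
\sum_{Q:\,Q\cap E\ne\emptyset}\ell(Q)^\alpha\le C\sum_{m\ge0}2^{-m\alpha}n_m .
\end{equation}

We repair the graph in each child by treating its dyadic subcubes from small to large, starting at a level that separates the points of $\X$. In a subcube $Q$ we add edges between points of $E\cap Q$ for as long as possible. For a tree we join different components, for a tour we join ends of different paths, and for a matching we join unmatched points. Afterwards at most one component, path or unmatched point is still available in $Q$. Hence each cube meeting $E$ receives fewer than $2^d$ new edges, each of length at most $\sqrt d\,\ell(Q)$. At most one more edge in each child closes the tour or completes the matching. Now \eqref{ends} gives \eqref{cut}. \qed

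{\em Proof of Theorem \ref{thmBHH}.} Here $0<q<1$, and we take $j=0$ in the definition of $\Xi$. Put
$$
\chi(\Y):=L(\Y\cap Q_0)-\sum_{Q\in\D_1}L(\Y\cap Q).
$$
Since $L$ is translation invariant, is homogeneous of order $\alpha$ and vanishes on singletons, the sum $\sum_Q\chi_Q(\X_n)$ telescopes to $L(\X_n)$. The function $\chi$ need not be bounded, so we truncate it. For $N\ge0$ and $J\ge1$ define
\begin{align*}
\chi_N(\Y)&:=\chi(\Y)\,{\bf 1}\{\card(\Y\cap Q_0)\le N\},\qquad\chi'_N(\Y):={\bf 1}\{\card(\Y\cap Q_0)>N\},\\
\chi''_J(\Y)&:=2^{-J\alpha}\,\card\{Q\in\D_J:Q\cap\Y\ne\emptyset,\ \overline Q\cap\partial Q_0\ne\emptyset\}.
\end{align*}
All three satisfy the hypotheses of Lemma \ref{lemiid}; the first is bounded by \eqref{cut}.

By \eqref{cut}, $|L(\X_n)-T_{\chi_N}(\X_n;Q_0)|$ is at most $C\sum\ell(Q')^\alpha$. The sum is over the pairs $Q'\subset Q$ such that $Q$ contains more than $N$ sample points, $Q'$ contains at least one, and $\overline{Q'}$ meets $\sigma_Q{\cal H}$. The pairs whose levels differ by at most $J$ contribute at most $C(J)T_{\chi'_N}(\X_n;Q_0)$. In any other pair, $Q'$ has a face in $\sigma_Q{\cal H}$, and so touches the boundary of the cube $J$ levels above it. Each of the $2d$ faces of $Q'$ arises in this way from at most one $Q$. Therefore
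\begin{equation}\label{rem}
|L(\X_n)-T_{\chi_N}(\X_n;Q_0)|\le C(J)\,T_{\chi'_N}(\X_n;Q_0)+C\,T_{\chi''_J}(\X_n;Q_0).
\end{equation}

By Lemma \ref{lemmean}, $\beta(\chi'_N)\to0$ as $N\to\infty$. All cubes of a given level are equally likely to meet $\P_s$, and at most a fraction $2d\,2^{-J}$ of the cubes of $\D_J$ touch $\partial Q_0$. Comparing means gives $\beta(\chi''_J)\le2d\,2^{-J}\beta(\chi'_0)$.

By Lemma \ref{lemiid} and \eqref{rem}, almost surely every limit point of $n^{-q}L(\X_n)/I_q(K)$ is within
$$
\inf_J\big(C(J)\beta(\chi'_N)+C2^{-J}\big)
$$
of $\beta(\chi_N)$. This bound tends to zero as $N\to\infty$. So $\beta(\chi_N)$ has a finite limit $\beta_L$, and the asserted convergence follows. Finally, all sample points but at most one are endpoints of edges of the optimal graph, so $2L(\X_n)\ge S^{(1)}_{n,\alpha}-C$. Hence $\beta_L>0$ by Theorem \ref{thmNN}. \qed

{\em Proof of Corollary \ref{cor}.} Let $q_*=-\gamma_c/\gamma$ in the first case and $q_*=\gamma_c/\gamma$ in the second. Then $\alpha_*:=d-\zeta(q_*)$ is the stated threshold, and the claimed limit is $\alpha q_*/\alpha_*$. Put $F_n(a):=\log S^{(j)}_{n,a}/\log n$. By Theorem \ref{thmNN}, almost surely $F_n(a)\to q(a)$ for all rational $a$ strictly between $0$ and $\alpha_*$, where $q(a)$ is the solution of $\zeta(q)=d-a$ between $1$ and $q_*$.

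For such $a$ we have $\alpha/a>1$, so $S^{(j)}_{n,\alpha}\le(S^{(j)}_{n,a})^{\alpha/a}$. Letting $a\to\alpha_*$ gives $\limsup F_n(\alpha)\le\alpha q_*/\alpha_*$. On the other hand $F_n$ is convex. Extrapolating its chords between points close to $\alpha_*$ gives
$$
\liminf F_n(\alpha)\ge q_*-(\alpha-\alpha_*)/\zeta'(q_*).
$$
Since $q_*^2\gamma^2=2d$, we have $\alpha_*=-q_*\zeta'(q_*)$, and the two bounds agree. \qed

\end{document}
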